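# In-sample forecasting from unlinked dates

Claude

*Autonomous unpublished manuscript*

## SUMMARY

In-sample forecasting on a run-off triangle normally uses records that link the cohort date of each event to its reporting date. We ask what can be forecast when the two dates come in separate lists, both containing only the events reported so far. The model is multiplicative, with smooth, strictly positive component densities and delays no longer than the observation period. The lists identify the model within the class where the largest growth rate of the cohort density is below the smallest time-reversed hazard of the delay. This threshold is sharp: if it is relaxed by any fixed amount, no estimator of the reserve is consistent throughout the enlarged class. For twice continuously differentiable densities below the threshold, we construct asymptotically normal estimators. They attain the minimax rates, which are $n^{-2/5}$ for the cohort density and $n^{-2/7}$ for the delay density at interior points, and $n^{-3/7}$ for the reserve per reported event. The limit law for the cohort density equals that of the local linear estimator based on linked records.

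*Some key words:* Age-period-cohort model; Broken sample; Chain-ladder; Deconvolution; Identification; Right-truncation; Time reversal.

## 1. INTRODUCTION

This paper studies forecasting in an age-cohort model when the run-off triangle is unavailable. An event has a cohort date $X$, such as the underwriting date of a policy or the onset date of a disease, and is reported at the calendar date $X+Y$. It is observed only if it has been reported by the present time, which we scale to one. The aim is to forecast the events still outstanding. Epidemic counts, for example, are often published both by date of occurrence and by date of report, while the records that connect the two curves are withheld.

Our question comes from the work of Hiabu et al. (2016), who reverse time to reduce the forecasting problem to two one-dimensional problems. By an identity that they use in their §6 to check a regularity condition, their exposure process is

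$$Z_1(t)=\#\{i:Y_i<t\}+\#\{i:X_i\le 1-t\}-n .$$

Their density estimators therefore never use the pairing of $X_i$ with $Y_i$. A list of cohorts and a list of delays are enough. The triangle has three time scales, however, and the two that are recorded directly are cohort and calendar time. Are the lists of $X_i$ and of $X_i+Y_i$ also enough?

The answer depends on how fast the cohorts grow. The calendar list gives the convolution of two unknown densities, and the cohort list gives one of them multiplied by the distribution function of the other. We show that the ratio of any two candidate cohort densities is a fixed point of a linear operator, which is Markov when cohort growth stays below the time-reversed hazard of the delay. For strictly positive smooth densities, this gives global identification below the threshold, a convergent algorithm and a full asymptotic theory. Arbitrarily close to the threshold there are pairs of models that have different reserves and that no sample size can separate.

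## 2. FORECASTING FROM MARGINS AND RELATED WORK

The continuous multiplicative model was developed by Martínez-Miranda et al. (2013), Mammen et al. (2015) and Lee et al. (2015), all with linked data. That the cohort and delay margins determine it is classical. This is the inversion formula for random truncation (Woodroofe, 1985), and in discrete time it is the sufficiency of row and column sums for the Poisson chain-ladder model (Kuang et al., 2009). Row and diagonal sums are not sufficient statistics, and these arguments do not apply to them. Standard corrections for reporting delay also work from the triangle (Lawless, 1994).

The calendar margin has been used when one of the two components is otherwise available. Back-calculation takes the delay distribution as known (Brookmeyer & Gail, 1988). Brown (1970) estimates a service time distribution from unmatched arrivals and departures in a stationary queue. Closest to our setting, Goldenshluger & Koops (2019) treat a non-stationary queue with known arrival intensity by Laplace deconvolution. In queueing terms, our arrival intensity is unknown, and an arrival is recorded only if that customer has already left. We use the resolvent method of Laplace deconvolution, where the exponent $2/7$ is familiar for known kernels (Abramovich et al., 2013).

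Unlinked lists form a broken sample in the sense of DeGroot et al. (1971). Bai & Hsing (2005) and Jiao et al. (2025) study when such a sample can be distinguished from two independent samples. Our lower bounds adapt their second-moment calculation to compare two dependent models. We know of no earlier identification or estimation theory for the two truncated lists considered here.

## 3. MODEL

All functions are defined on $[0,1]$, and $(\phi*\psi)(t)=\int_0^t\phi(s)\psi(t-s)\,ds$. We write $C^j$ for the $j$ times continuously differentiable functions, and $\|\phi\|_j$ for the largest supremum norm of $\phi,\ldots,\phi^{(j)}$.

A *model* is a pair of strictly positive probability densities $f_1\in C^1$ and $f_2\in C^0$, with distribution functions $F_1$ and $F_2$. Let $p$ be the integral of $f_1(x)f_2(y)$ over $\mathcal I=\{(x,y):x,y\ge0,\ x+y\le1\}$. The pairs $(X_i,Y_i)$ $(i=1,\ldots,n)$ are independent with density $f_1(x)f_2(y)/p$ on $\mathcal I$. We observe only the two separately sorted lists of

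$$T_{1i}=1-X_i,\qquad T_{2i}=X_i+Y_i .$$

Put $a=f_1/p$ and $F=F_2$. The densities of $T_{1i}$ and $T_{2i}$, which we call the *margins*, are

$$g_1(t)=a(1-t)F(t),\qquad g_2(t)=(a*f_2)(t). \tag{1}$$

The reserve per reported event is $R=(1-p)/p=\int a-1$, so the forecast of the number outstanding is $nR$. Two different models with the same margins are called *twins*.

Define

$$\lambda(f_1)=\max_{0\le x\le1}\frac{f_1'(x)}{f_1(x)},\qquad \alpha(f_2)=\min_{0<y\le1}\frac{f_2(y)}{F_2(y)},\qquad \Delta=\alpha(f_2)-\lambda(f_1).$$

The ratio $f_2/F_2$ is the hazard of the time-reversed delay. The following conditions are imposed only where stated.

*Condition* 1. Both $f_1$ and $f_2$ belong to $C^2$.

*Condition* 2. The model belongs to the class $\mathcal M$ of models with $\Delta>0$.

Together with positivity, Condition 1 is the assumption on the densities in Proposition 1 of Hiabu et al. (2016). Condition 2 holds for every $f_2$ when $f_1$ is non-increasing. It also permits growth, though only a little when $f_2(1)$ is small.

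## 4. IDENTIFICATION FROM COHORT AND CALENDAR DATES

### 4·1. Growth below the reversed hazard

For positive $a\in C^1$, put $e=-a'/a(0)$ and define the signed measure

$$\nu=a(0)^{-1}\delta_0+\omega(t)\,dt,\qquad \omega=a(0)^{-1}\sum_{j\ge1}e^{*j}.$$

The series converges uniformly. Since $a=a(0)(1-1*e)$, we have $a*\nu=1$. For a positive continuous $q$, let $Q=1*q$ and $\kappa=\nu*q$, so that $a*\kappa=Q$. The operator associated with $(a,Q)$ is

$$M\rho(x)=\frac{1}{Q(1-x)}\int_0^{1-x}\rho(s)\,a(s)\,\kappa(1-x-s)\,ds . \tag{2}$$

It maps constants to themselves.

Suppose that $(a,F)$ and $(b,Q)$ both satisfy (1). Convolving $a*f_2=b*q$ with $\nu$ gives $F=b*\kappa$. The first equation in (1) then shows that $\rho=b/a$ satisfies

$$\rho(x)=F(1-x)/Q(1-x)=M\rho(x). \tag{3}$$

This linear equation is exact. Its operator combines the cohort density of one model with the delay distribution of the other.

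**THEOREM 1.** *Two models $(f_1,f_2)$ and $(\tilde f_1,\tilde f_2)$ with the same margins coincide if $\lambda(f_1)<\alpha(\tilde f_2)$. In particular,*

*(a) a model with non-increasing $f_1$ has no twin;*

*(b) no two members of $\mathcal M$ are twins.*

All proofs are given in the Supplementary Material below. When $a$ is constant, $M$ has a simple meaning: it moves from the cohort date of a reported event to the time that has elapsed since its report. This chain mixes, so its only harmonic functions are constants.

### 4·2. Sharpness

We next characterize the cohort densities for which identification holds whatever the delay. With $a=f_1$, define the quadratic forms

$$\mathcal E_t(\rho)=\int_0^t a(x)\rho(x)^2\,dx-\{(a\rho)*\nu*(a\rho)\}(t)\qquad(0\le t\le1).$$

Call two twins *$\varepsilon$-close* if, for every $n$, the total variation distance between their laws for the observed lists is at most $\varepsilon$. This says more than equality of margins, because the two lists are dependent.

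**THEOREM 2.** *Let $f_1\in C^2$ be a strictly positive density.*

*(a) If $\mathcal E_t(\rho)\ge0$ for all $t$ and all $\rho\in C^0$, then no model with cohort density $f_1$ has a twin.*

*(b) Otherwise, and in particular if $f_1(t)>f_1(0)$ for some $t$, there is for every $\varepsilon>0$ a model with cohort density $f_1$ that has an $\varepsilon$-close twin. Both models can be chosen to satisfy Condition 1.*

**COROLLARY 1.** *For all $\delta,\varepsilon>0$ there are $\varepsilon$-close twins that satisfy Condition 1 and $\Delta>-\delta$, and have different values of $R$. Hence no estimator of $R$ is consistent at every model satisfying Condition 1 and $\Delta>-\delta$.*

## 5. ESTIMATION FROM THE TWO LISTS

Both margins vanish linearly at zero, so we estimate $m_l(t)=g_l(t)/t$. Let $\varphi_0,\ldots,\varphi_3$ be the orthonormal polynomials for the weight $v^3(1-v)^3$ on $[0,1]$, and set

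$$L(v,t)=v^3(1-v)^3\sum_{j=0}^3\varphi_j(v)\varphi_j(t)\,I(0\le v\le1).$$

Then $\int L(v,t)\phi(v)\,dv=\phi(t)$ for every cubic polynomial $\phi$. For $l=1,2$, define

$$\tilde m_l(t)=\frac1{nh_l}\sum_{i=1}^n\frac1{T_{li}}L\Big(t+\frac{T_{li}-t}{h_l},\,t\Big),\qquad \hat m_l=\tilde m_l+2\Big\{1-\int_0^1 s\,\tilde m_l(s)\,ds\Big\}. \tag{4}$$

This is a local cubic smoother whose window slides so as to stay inside $[0,1]$. The added constant makes $t\hat m_l(t)$ integrate to one.

Let $(\hat f_1,\hat f_2)$ be the member of $\mathcal M$ with margins $t\hat m_1(t)$ and $t\hat m_2(t)$. By Theorem 1 there is at most one; if there is none, use the uniform model. Denote the corresponding values of $p$, $R$ and $F_2$ by $\hat p$, $\hat R$ and $\hat F_2$. The cohort density is finally re-estimated with a kernel $K$ as

$$\check f_1(x)=\frac{\hat p}{nh}\sum_{i=1}^n\frac{K\{(x-X_i)/h\}}{\hat F_2(1-X_i)}. \tag{5}$$

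A model can be computed from its margins by alternating a deconvolution with a correction for truncation. Fix $\beta$, start from $a^{(0)}(x)=e^{\beta x}$, and define $Q^{(k)}$ and $a^{(k+1)}$ by

$$a^{(k)}*Q^{(k)}=1*g_2,\qquad a^{(k+1)}(x)=\min_{s\le x}\ e^{\beta(x-s)}\frac{g_1(1-s)}{Q^{(k)}(1-s)}, \tag{6}$$

where the ratio at $s=1$ is defined by continuity.

**PROPOSITION 1.** *Suppose that $g_1,g_2$ are the margins of a model with $\lambda(f_1)\le\beta<\alpha(f_2)$. Then (6) is well defined, and $a^{(k)}/\int a^{(k)}\to f_1$ and $Q^{(k)}/Q^{(k)}(1)\to F_2$ uniformly, at a geometric rate.*

## 6. ASYMPTOTICS AND OPTIMAL RATES

One further assumption is needed.

*Condition* 3. The bandwidths satisfy $h_1\asymp n^{-1/6}$, $h_2\asymp n^{-1/7}$ and $h\asymp n^{-1/5}$. The kernel $K$ is a bounded symmetric probability density with compact support.

**THEOREM 3.** *Under Conditions 1–3, a member of $\mathcal M$ with the estimated margins exists with probability tending to one. For fixed $x,y\in(0,1)$, in distribution,*

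$$(nh)^{1/2}\Big\{\check f_1(x)-f_1(x)-\tfrac12h^2f_1''(x)\int v^2K(v)\,dv\Big\}\to N\Big\{0,\ \frac{p\,f_1(x)}{F_2(1-x)}\int K^2\Big\},$$

$$(nh_2^3)^{1/2}\{\hat f_2(y)-f_2(y)\}\to N\Big[0,\ \frac{p^2g_2(y)}{f_1(0)^2}\int\{\partial_vL(v,y)\}^2dv\Big],$$

$$(nh_2)^{1/2}(\hat R-R)\to N\Big\{0,\ \frac{g_2(1)}{f_1(0)^2}\int L(v,1)^2dv\Big\}.$$

The expected relative exposure at reversed time $1-x$ is $F_1(x)F_2(1-x)/p$. The first limit therefore has the same bias and variance as that in Proposition 1 of Hiabu et al. (2016). The other two limits are centred because the cubic fit makes their bias negligible at each fixed model.

The proof gives the expansion

$$\hat R-R=\{\hat m_2(1)-m_2(1)\}/f_1(0)+o_P(n^{-3/7}).$$

Thus the leading error in the reserve comes from estimating the current rate of reporting. The proof also shows that, for non-increasing $f_1$, Proposition 1 applies to the estimated margins with $\beta=1/\log n$, with probability tending to one.

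For $c\ge2$, let $\mathcal F_c$ be the class of models satisfying Condition 1 with $\|f_l\|_2\le c$, $f_l\ge1/c$ $(l=1,2)$ and $\Delta\ge1/c$.

**THEOREM 4.** *Fix $x,y\in(0,1)$, and let $(\theta,\hat\theta,r_n)$ be one of*

$$\{f_1(x),\check f_1(x),n^{-2/5}\},\qquad\{f_2(y),\hat f_2(y),n^{-2/7}\},\qquad(R,\hat R,n^{-3/7}).$$

*Under Condition 3, $\hat\theta-\theta=O_P(r_n)$ uniformly over $\mathcal F_c$. Moreover, for some $\delta>0$,*

$$\liminf_{n\to\infty}\ \inf_{\bar\theta}\ \sup_{\mathcal F_c}\ \mathrm{pr}(|\bar\theta-\theta|\ge\delta r_n)\ge1/4,$$

*where the infimum is over all estimators based on the two lists.*

The lower bounds for $f_2(y)$ and $R$ hold even if $f_1$ is known to be uniform.

## 7. ILLUSTRATION

The failure under growth is already visible with three periods. Both triangles in Table 1 are exactly multiplicative. Both have cohort totals $100,120,100$ and calendar totals $40,100,180$. Their chain-ladder reserves are $180$ and $230$.

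Table 1. *Two triangles with equal cohort and calendar totals; forecasts are in parentheses*

| Cohort | A: delay 0 | A: delay 1 | A: delay 2 | B: delay 0 | B: delay 1 | B: delay 2 |
|---|---|---|---|---|---|---|
| 1 | 40 | 40 | 20 | 40 | 20 | 40 |
| 2 | 60 | 60 | (30) | 80 | 40 | (80) |
| 3 | 100 | (100) | (50) | 100 | (50) | (100) |

If densities may vanish at the endpoints, there is also a continuous example in closed form. Let $\phi(t)=t$ and $\psi(t)=t+t^2-t^3$, both of which are distribution functions. The pairs $(a,F)=(5\phi,\psi)$ and $(5\psi,\phi)$ both give $g_1(t)=5t(1-t)\{1+t(1-t)\}$ and $1*g_2=5\phi*\psi$. Their values of $R$ are $3/2$ and $23/12$.

## 8. CONCLUDING REMARKS

Interchanging the roles of $X$ and $Y$ gives the corresponding results for a list of delays and a list of calendar dates. In particular, these identify the model whenever the delay density is continuously differentiable and non-increasing.

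Prior knowledge of short delays can replace the restriction on growth. Suppose that $f_2$ is positive on $[0,1/2)$ and known to vanish beyond $1/2$. Then $g_1$ gives $a$ on $[0,1/2]$, the relation $F=\nu*g_2$ gives $F$ there, and $g_1$ gives the rest of $a$. Our rates do not cover this case. We have also not studied data-driven bandwidths or finite-sample performance.

## SUPPLEMENTARY MATERIAL

### S·1. The operator $M$

Constants $C$ may change from line to line. A pair $(a,Q)$ need not be normalized; it represents the model with densities proportional to $a$ and $q$. The rule

$$(\phi*\psi)'=\psi(0)\phi+\phi*\psi' \tag{S1}$$

gives $C^{j-1}*C^j\subset C^j$ for $j=1,2$, and $C^2*C^2\subset C^3$. Since $\omega=e/a(0)+e*\omega$, we have $\omega\in C^1$ and $\kappa\in C^2$ whenever $a,q\in C^2$. The product

$$(\phi\diamond\psi)(t)=t^{-1}(\phi*\psi)(t)=\int_0^1\phi(tv)\psi(t-tv)\,dv$$

is bounded and bilinear on each $C^j$, and

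$$M\rho(1-t)=\{(a\rho)\diamond\kappa\}(t)\big/(a\diamond\kappa)(t). \tag{S2}$$

The denominator is $Q(t)/t>0$. Hence $M$ preserves continuity, with $M\rho(1)=\rho(0)$. By (2), $M$ is symmetric with respect to the weight $a(x)Q(1-x)$, which is therefore invariant.

Call a Markov operator an *$\eta$-kernel*, for $\eta>0$, if its transition density from each $x<1$ is at least $\eta/(1-x)$ on $[0,1-x]$. Write $\operatorname{osc}$ for supremum minus infimum over $[0,1]$, and $\operatorname{osc}_0$ for the same over $[0,1/2]$.

**LEMMA 1.** *(a) If $\max a'/a<\min q/Q$, then $M$ is an $\eta$-kernel for some $\eta$. For $(a,Q)=(f_1/p,F_2)$, one $\eta$ serves all of $\mathcal F_c$.*

*(b) Every $\eta$-kernel $M$ satisfies*

$$\operatorname{osc}_0M\rho\le(1-\tfrac\eta2)\operatorname{osc}\rho,\qquad \operatorname{osc}M\rho\le\tfrac\eta2\operatorname{osc}_0\rho+(1-\tfrac\eta2)\operatorname{osc}\rho. \tag{S3}$$

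*A product of two $\eta$-kernels contracts $\operatorname{osc}$ by the factor $r=1-\eta^2/4$. If the product is self-adjoint in $L^2$ of an invariant density, its norm on functions of mean zero is at most $r$.*

*(c) Let $a,q\in C^2$, with no restriction on growth. If $\rho$ is bounded and $\rho=\xi+M\rho$ with $\xi\in C^j$, $j\le2$, then $\rho\in C^j$ and $\|\rho\|_j\le C(\|\xi\|_j+\|\rho\|_0)$.*

*Proof.* (a) Let $\lambda=\max a'/a$. Differentiating $a*\kappa=Q$ and subtracting $\lambda Q$ gives the renewal equation

$$a(0)\kappa=(q-\lambda Q)+(\lambda a-a')*\kappa .$$

Its kernel is non-negative, so iteration gives $a(0)\kappa\ge q-\lambda Q>0$. Take $\eta=\min a\,\min\kappa/\max q$. On $\mathcal F_c$ we have $q-\lambda Q\ge\max(Q/c,\,1/c-c^2Q)$, which is bounded away from zero.

(b) This is Doeblin's argument. The transition laws from points $x\le1/2$ share a component of mass $\eta/2$, and every transition law gives mass at least $\eta/2$ to $[0,1/2]$. These facts give the two inequalities, which combine to give the factor $r$. Powers of the product applied to a bounded function of mean zero decay like $r^k$. Such functions are dense among those of mean zero, so the spectral theorem gives the last claim.

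(c) Use induction on $j$. If $\rho\in C^{j-1}$, or if $j=0$ and $\rho$ is bounded, then $(a\rho)*\kappa\in C^j$. Hence $\rho$ is $C^j$ on $[0,2/3]$. For $t\le2/3$, formula (S2) uses only the restriction of $\rho$ to $[0,2/3]$, so $\rho$ is also $C^j$ on $[1/3,1]$. Both steps carry the stated norm bound. ∎

### S·2. Proofs of Theorem 1 and Proposition 1

*Proof of Theorem 1.* By (3) and Lemma 1, $\operatorname{osc}\rho\le r\operatorname{osc}\rho$. Thus $\rho$ is constant and equals $\rho(0)=F(1)/Q(1)=1$, and (3) gives $a=b$ and $F=Q$. Part (a) follows because $\alpha(\tilde f_2)>0$ for every model. For (b), label the two models so that $\lambda(f_1)\le\lambda(\tilde f_1)<\alpha(\tilde f_2)$. ∎

*Proof of Proposition 1.* Multiply $a$, $F$, $a^{(k)}$, $Q^{(k)}$ and $1*g_2$ by $e^{-\beta t}$, and $g_1$ by $e^{-\beta}$. This reduces the problem to $\beta=0$, with $a$ non-increasing and $F'$ positive and continuous.

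Suppose inductively that $a^{(k)}$ is continuous and non-increasing, and that the range of $\rho_k=a^{(k)}/a$ is contained in that of $\rho_0$. The measure

$$\nu_k=a^{(k)}(0)^{-1}\sum_{j\ge0}\{-da^{(k)}/a^{(k)}(0)\}^{*j}$$

is non-negative and satisfies $a^{(k)}*\nu_k=1$. Its only atom is $1/a^{(k)}(0)$ at zero, and its mass on $[0,1]$ is at most $1/a^{(k)}(1)$. So $\kappa_k=\nu_k*F'$ is continuous and lies between positive constants that do not depend on $k$.

We have $F=a^{(k)}*\kappa_k$, and the first equation in (6) has the unique continuous solution $Q^{(k)}=a*\kappa_k$. Therefore

$$F(1-x)/Q^{(k)}(1-x)=M_k\rho_k(x),$$

where $M_k$ is (2) with $\kappa_k$ and $Q^{(k)}$. It is an $\eta$-kernel with $\eta$ independent of $k$. Now $a^{(k+1)}(x)=\min_{s\le x}a(s)M_k\rho_k(s)$, and since $a$ is non-increasing,

$$\min_{s\le x}M_k\rho_k(s)\le\rho_{k+1}(x)\le M_k\rho_k(x).$$

This completes the induction. It also shows that (S3) holds with $\rho_{k+1}$ and $\rho_k$ in place of $M\rho$ and $\rho$. The ranges of the $\rho_k$ are thus nested and shrink geometrically to a positive constant, and $F/Q^{(k)}$ converges to the same constant. ∎

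### S·3. The information in two unlinked lists

Put $W=1-X-Y$. The pair $(X,W)$ takes values in $\mathcal I$, and the data are equivalent to unlinked lists of the $X_i$ and $W_i$. We shall use

$$\iint_{\mathcal I}\{(1-x)(1-w)\}^{-1}dx\,dw<\infty. \tag{S4}$$

**LEMMA 2.** *Let $\pi_0,\pi_1$ be densities for $(X,W)$ on $\mathcal I$, with values in $[1/c,c]$ and the same marginal densities. For every $n$, the total variation distance between their laws for the unlinked lists is at most $C\sup|\pi_1-\pi_0|^{1/2}$, where $C$ depends only on $c$.*

*Proof.* We follow the cycle calculation of Bai & Hsing (2005). Let $k_j$ be $\pi_j$ divided by the product of its marginal densities, and put each list in an independent random order. Relative to two independent samples from the marginals, the lists have density

$$\Lambda_j=\frac1{n!}\sum_\sigma\prod_{i=1}^nk_j(x_i,w_{\sigma(i)}),$$

where $\sigma$ runs over permutations.

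The conditional expectation operator $\mathsf K_j$ between the two marginal $L^2$ spaces has kernel $k_j$. Let $\mathsf A_j$ have kernel $k_j-1$, so that it and its adjoint annihilate constants. Both $\mathsf K_j$ and $\mathsf K_j^*$ are $c^{-2}$-kernels, so Lemma 1(b) gives $\|\mathsf A_j\|^2\le r<1$. Put $\zeta=\sup|\pi_1-\pi_0|$. By (S4), the Hilbert–Schmidt norms of $\mathsf A_j$ and $\mathsf A_1-\mathsf A_0$ are at most $C$ and $C\zeta$. Hence $t^{ij}_m=\operatorname{tr}\{(\mathsf A_i^*\mathsf A_j)^m\}$ satisfies

$$|t_m^{ij}|\le Cr^{m-1},\qquad|t_m^{ij}-t_m^{00}|\le C\zeta mr^{m-1}. \tag{S5}$$

Under the independent reference law, $E(\Lambda_i\Lambda_j)$ is an average over permutations of a product over their cycles. A cycle of length $m$ contributes $\operatorname{tr}\{(\mathsf K_i^*\mathsf K_j)^m\}=1+t_m^{ij}$. By the cycle index formula, this average is the coefficient of $z^n$ in

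$$(1-z)^{-1}\exp\Big(\sum_{m\ge1}t_m^{ij}z^m/m\Big).$$

It is thus a partial sum of the coefficients of the exponential. The exponential is Lipschitz on bounded sets in the Banach algebra of power series with absolutely summable coefficients. So (S5) gives $|E(\Lambda_i\Lambda_j)-E(\Lambda_0^2)|\le C\zeta$ for all $n$. It follows that $E\{(\Lambda_1-\Lambda_0)^2\}\le C\zeta$, and the Cauchy–Schwarz inequality completes the proof. ∎

### S·4. Proofs of Theorem 2 and Corollary 1

In the inner product with weight $a(x)Q(1-x)$, Fubini's theorem gives

$$\langle\rho,\rho-M\rho\rangle=\int_0^1q(1-t)\,\mathcal E_t(\rho)\,dt. \tag{S6}$$

Rescaling $a$ leaves $M$ and the sign of $\mathcal E_t$ unchanged.

*Proof of Theorem 2(a).* If another model has the same margins, then (3) and (S6) force $\mathcal E_t(\rho)=0$ for every $t$. A non-negative quadratic form has zero first variation wherever it vanishes. Hence $\rho(x)=\{\nu*(a\rho)\}(t-x)$ for $0\le x\le t$. Taking $x=t$ gives $\rho(t)=\rho(0)=1$, so the models coincide. ∎

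*Proof of Theorem 2(b).* First suppose that $a(t)>a(0)$. For $\rho(x)=\{1-\min(x,|t-x|)/s\}_+$, as $s\downarrow0$,

$$\mathcal E_t(\rho)=\tfrac s3\{a(0)+a(t)\}-\tfrac{2s}3a(t)+O(s^2),$$

which is eventually negative. This proves the particular case once the general one is established.

Now suppose that $\mathcal E_t(\rho)<0$ for some $t$ and $\rho$. By continuity in $t$, there is a positive $q_1\in C^2$ for which (S6) is negative. Let $q_0(y)=e^{\beta y}$ with $\beta>\max\{\lambda(f_1),0\}$, and put $q_s=(1-s)q_0+sq_1$.

The corresponding operator $M_s$ is unitarily equivalent to the operator on $L^2[0,1]$ with symmetric kernel

$$\Big\{\frac{a(x)a(w)}{Q_s(1-x)Q_s(1-w)}\Big\}^{1/2}\kappa_s(1-x-w)\,I(x+w\le1).$$

By (S4), this operator is Hilbert–Schmidt and depends continuously on $s$ in that norm. Its eigenvector $\{a(x)Q_s(1-x)\}^{1/2}$, which represents the constants, is also continuous in $s$. Thus the supremum $\mu(s)$ of the spectrum of $M_s$ on the orthogonal complement of the constants is continuous.

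Lemma 1 gives $\mu(0)<1$. The choice of $q_1$ gives $\mu(1)>1$, since (S6) is unchanged when a constant is added to $\rho$. So $\mu(s)=1$ for some $s$. Fix $q=q_s$. By compactness, there is a non-constant $\rho\in L^2\{(1-x)dx\}$ with $\rho=M\rho$.

This function satisfies $|\rho(x)|\le C(1-x)^{-1}\int_0^{1-x}|\rho|$. For $x\ge1/2$ the right-hand side is at most $C(1-x)^{-1/2}$, so $\rho$ is integrable. The same inequality then bounds $\rho$ first on $[0,1/2]$ and next on $[1/2,1]$. Lemma 1(c) gives $\rho\in C^2$.

For small $\tau>0$, put $b=a(1+\tau\rho)$ and $P=b*\kappa$. Then $b$ and $P'=q+\tau\{(a\rho)*\kappa\}'$ are positive and belong to $C^2$. Since $\rho=M\rho$, we have $P(1-x)=Q(1-x)\{1+\tau\rho(x)\}$. Therefore

$$a(x)P(1-x)=b(x)Q(1-x),\qquad a*P=a*b*\kappa=b*Q. \tag{S7}$$

So $(a,P)$ and $(b,Q)$ represent twins. As $\tau\to0$, their densities for $(X,W)$ stay bounded above and away from zero, and differ uniformly by $O(\tau)$. Lemma 2 shows that they are $\varepsilon$-close for small $\tau$. ∎

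*Proof of Corollary 1.* Apply the construction to $a(x)=e^{\delta x/2}$. For small $\tau$, both growth rates are below $\delta$, so both twins have $\Delta>-\delta$. Now multiply $a,b,P,Q$ by $e^{\gamma t}$, with $\gamma\ge0$. This preserves (S7), positivity of the densities and both values of $\Delta$. The difference between the two reserves becomes a non-zero multiple of

$$P(1)\int a(x)e^{\gamma x}dx-Q(1)\int b(x)e^{\gamma x}dx=\tau Q(1)\int a(x)\{\rho(0)-\rho(x)\}e^{\gamma x}dx .$$

By uniqueness of Laplace transforms, the last integral is non-zero for some $\gamma\ge0$. Fix this $\gamma$, take $\tau$ small and apply Lemma 2. ∎

### S·5. Inverting the margins

Assume Conditions 1 and 2, and let $\kappa$ and $M$ correspond to $(a,F)$. All constants in §§S·5 and S·6 are uniform over $\mathcal F_c$. Write $F(t)=tA(t)$, and define the bilinear map

$$\Gamma(u,U)(t)=\big[\,u(1-t)U(t),\ (u\diamond V')(t)\,\big],\qquad V(t)=tU(t).$$

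Then (1) reads $\Gamma(a,A)=(m_1,m_2)$. Norms of pairs are maxima over the two components. We have

$$\|\Gamma(u,U)\|_j\le C\|u\|_j\|U\|_1\qquad(j=0,1). \tag{S8}$$

Only the derivative of the second component needs comment. That component equals $u(0)U+u'\diamond V$, and its derivative is

$$u(0)U'(t)+(u'\diamond V')(t)-\int_0^1u'(tv)(1-v)U(t-tv)\,dv .$$

Let

$$\mathcal X=\{(u,U)\in C^1\times C^1:U(1)=0\},\qquad \mathcal Y=\Big\{d\in C^1\times C^1:\int t\,(d_1-d_2)\,dt=0\Big\}.$$

Each component of $\Gamma(u,U)$ integrates against $t$ to $(u*V)(1)$, so $\Gamma$ takes values in $\mathcal Y$. Its derivative at $(a,A)$ is $D(u,U)=\Gamma(u,A)+\Gamma(a,U)$.

We also need the weak norms

$$[\phi]_0=\sup_{0<s\le1}\Big|\int_{1-s}^1\phi\Big|,\qquad[\phi]=\sup_{0<s\le1}s^{-1/4}\Big|\int_{1-s}^1\phi\Big| .$$

They satisfy

$$[\phi]_0\le[\phi]\le[\phi]_0^{3/4}\|\phi\|_0^{1/4},\qquad[\psi\phi]\le2\|\psi\|_1[\phi], \tag{S9}$$

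the last by integration by parts.

**LEMMA 3.** *The map $D:\mathcal X\to\mathcal Y$ is bijective, and $\|D^{-1}d\|_j\le C\|d\|_j$ for $j=0,1$. If $(u,U)=D^{-1}d$, then, uniformly in $t$,*

$$\int u=\frac{d_2(1)}{f_1(0)}+O([d]),\qquad V(t)=\frac{td_2(t)-F(t)d_2(1)}{a(0)}+O([d]),\qquad V'(t)=\frac{td_2'(t)}{a(0)}+O(\|d\|_0).$$

*Proof.* Put $u=a\rho$ and $\bar d(t)=td_2(t)$. The equations $D(u,U)=d$ are

$$u(1-t)F(t)+a(1-t)V(t)=td_1(t),\qquad u*f_2+a*V'=\bar d .$$

Convolution with $\nu$ is injective, so the second equation is equivalent to

$$V=\bar d/a(0)+\omega*\bar d-u*\kappa. \tag{S10}$$

The first then becomes $\rho-M\rho=\xi$, where

$$\xi(1-t)=\frac1{A(t)}\Big\{\frac{d_1(t)}{a(1-t)}-\frac{d_2(t)}{a(0)}-(\omega\diamond\bar d)(t)\Big\}.$$

Here $\|\xi\|_j\le C\|d\|_j$. The mean of $\xi$ under the invariant density $a(x)F(1-x)$ is $\int td_1-(a*\nu*\bar d)(1)=\int t(d_1-d_2)=0$.

By Lemma 1, $\rho_0=\sum_{k\ge0}M^k\xi$ converges uniformly and $\|\rho_0\|_j\le C\|d\|_j$. All bounded solutions have the form $\rho=\rho_0+c_0$. The requirement $V(1)=0$ fixes

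$$c_0=d_2(1)/a(0)+(\omega*\bar d)(1)-\{(a\rho_0)*\kappa\}(1).$$

Dividing (S10) by $t$ gives $\|U\|_j\le C\|d\|_j$. This proves the first assertion. Differentiating (S10) by means of (S1) gives the formula for $V'$.

For the remaining formulae, integration by parts gives $\|\omega\diamond\bar d\|_0\le C[d]$, because the weight $s\mapsto\omega(t-s)s/t$ has uniformly bounded size and variation on $[0,t]$. By (S9), $|\int_0^s\xi|\le Cs^{1/4}[d]$. Another integration by parts, in (2), gives

$$|M\xi(x)|\le C(1-x)^{-3/4}[d].$$

The average of $(1-s)^{-3/4}$ over $[0,1-x]$ is at most 4, so $\|M^2\xi\|_0\le C[d]$. Lemma 1(b) then gives $\|\sum_{k\ge2}M^k\xi\|_0\le C[d]$.

Together these bounds show that $\sup_s|\int_0^s\rho_0|\le C[d]$. Hence $\int a\rho_0$ and $\|(a\rho_0)*\kappa\|_0$ are $O([d])$, and $c_0=d_2(1)/a(0)+O([d])$. Substitute into $\int u$ and (S10), using $a*\kappa=F$ and $\int a/a(0)=1/f_1(0)$. ∎

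### S·6. Proofs of Theorem 3 and the upper bounds

**LEMMA 4.** *Under Conditions 1–3, the errors $d_l=\hat m_l-m_l$ satisfy*

$$[d]=o_P(n^{-3/7}),\qquad\|d\|_0=o_P(n^{-2/7}),\qquad\|d\|_1=o_P(n^{-1/7}).$$

*For fixed $t\in(0,1]$, we have $\sup_{s\ge t}|d_2(s)|=O_P(n^{-3/7}\log n)$ and, in distribution,*

$$(nh_2^{1+2j})^{1/2}\,t\,d_2^{(j)}(t)\to N\Big[0,\ g_2(t)\int\{\partial_v^jL(v,t)\}^2dv\Big]\qquad(j=0,1).$$

*All these orders hold uniformly over $\mathcal F_c$ with $O_P$ in place of $o_P$.*

*Proof.* In this proof $h$ denotes $h_1$ or $h_2$. Both $m_1(t)=a(1-t)(1\diamond f_2)(t)$ and $m_2=a\diamond f_2$ belong to $C^2$. Since $g_2\in C^3$, the function $m_2$ is $C^3$ away from zero.

The bias of $\tilde m_l$ is $Bm_l$, where

$$B\phi(t)=\int L(v,t)\,\phi\{t+h(v-t)\}\,dv-\phi(t).$$

The kernel $L$ reproduces cubics, and $\partial_tL$ reproduces their derivatives. For $\phi\in C^k$ with $1\le k\le3$, Taylor's theorem therefore gives, uniformly in $t$,

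$$B\phi=o(h^k),\qquad(B\phi)'=(1-h)B(\phi')+o(h^k).$$

These statements are local, and hold with $O$ in place of $o$ uniformly over bounded subsets of $C^k$.

They give $\|Bm_l\|_j=o(h^{2-j})$ for $j=0,1$. Applied to a primitive of $m_l$, they give $[Bm_l]_0=o(h^3)$. Away from zero they give $(Bm_2)^{(j)}=o(h_2^{3-j})$. Treating $s\le1/2$ and $s>1/2$ separately yields $[Bm_2]=o(h_2^3)$, while (S9) yields $[Bm_1]=o(h_1^{11/4})=o(n^{-11/24})$.

For the stochastic part, write $\tilde m_l(t)=n^{-1}\sum_i\ell_t(T_{li})$ and $Z=\tilde m_l-E\tilde m_l$. On the support of $\ell_t$ we have $s=(1-h)t+hv\ge hv$, and

$$|\partial_t^j\ell_t(s)|\le Ch^{-1-j}v/s\le Ch^{-2-j}\qquad(j=0,1,2).$$

Since $g_l(s)\le Cs$, the corresponding second moments are $O(h^{-2-2j})$. They are $O(h^{-1-2j})$ for $t$ away from zero. Also $\int|\ell_t(s)|\,dt\le C/\max(s,h)$, which has second moment $O(\log n)$.

Apply Bernstein's inequality on a grid of mesh $n^{-2}$, and use the derivative bounds between grid points. This gives

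$$[Z]_0=O_P(n^{-1/2}\log n),\qquad\|Z\|_j=O_P(h^{-1-j}n^{-1/2}\log n)\quad(j=0,1),$$

and the bound $O_P\{(nh)^{-1/2}\log n\}$ for $Z$ away from zero. Up to logarithms, $[Z]$, $\|Z\|_0$ and $\|Z\|_1$ are thus at most of orders $n^{-11/24}$, $n^{-1/3}$ and $n^{-1/6}$. Each is of smaller order than required.

The constant added in (4) is at most $2[\tilde m_l-m_l]_0$ in absolute value, and so is negligible. Finally, at fixed $t>0$,

$$\operatorname{var}\{\partial_t^j\ell_t(T_{21})\}\sim h_2^{-1-2j}\,t^{-2}g_2(t)\int\{\partial_v^jL(v,t)\}^2dv,$$

and the summands are $O(h_2^{-1-j})$. Lindeberg's theorem gives the normal limits. ∎

*Proof of Theorem 3.* By (4), $d\in\mathcal Y$. For $z\in\mathcal X$, the equation $\Gamma\{(a,A)+z\}=(\hat m_1,\hat m_2)$ is equivalent to

$$z=D^{-1}\{d-\Gamma(z)\}.$$

When $\|d\|_1$ is small, (S8) and Lemma 3 make the right-hand side a contraction of a ball in $\mathcal X$ with radius $C\|d\|_1$. Its fixed point satisfies $\|z\|_0\le C\|d\|_0+C\|z\|_0\|z\|_1$, so $\|z\|_0\le C\|d\|_0$. Consequently

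$$\|z-D^{-1}d\|_0\le C\|d\|_0\|d\|_1=o_P(n^{-3/7}),\qquad\|z-D^{-1}d\|_1\le C\|d\|_1^2=o_P(n^{-2/7}). \tag{S11}$$

Write $(\hat a,\hat A)=(a,A)+z$ and $\hat F(t)=t\hat A(t)$. Then $\hat F(1)=1$ and $(\hat a*\hat F)(1)=1$. Moreover, $\|\hat a-a\|_1$, $\|\hat F'/f_2-1\|_0$ and $\|\hat F/F-1\|_0$ are $O(\|d\|_1)$. With probability tending to one, $(\hat a/\int\hat a,\hat F')$ therefore belongs to $\mathcal M$ and has the estimated margins. By Theorem 1, it is the estimator of §5.

Lemmas 3 and 4 and (S11) give

$$\hat R-R=\frac{d_2(1)}{f_1(0)}+o_P(n^{-3/7}),\qquad\hat f_2(y)-f_2(y)=\frac{p\,y\,d_2'(y)}{f_1(0)}+o_P(n^{-2/7}),$$

and the second and third limits follow.

The same results show that $\hat p/p$ and $\hat F_2/F_2$ equal $1+O_P(n^{-3/7}\log n)$, the latter uniformly away from zero. Replacing $\hat p$ and $\hat F_2$ in (5) by their true values thus changes $\check f_1(x)$ by $o_P(n^{-2/5})$. The resulting average of independent variables has mean $\int K(v)f_1(x-hv)\,dv$, and variance asymptotic to $(nh)^{-1}pf_1(x)F_2(1-x)^{-1}\int K^2$. Taylor's and Lindeberg's theorems give the first limit. ∎

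Using the uniform version of Lemma 4 in this proof gives the upper bounds in Theorem 4.

### S·7. Proof of the lower bounds

We use the two-point method (Tsybakov, 2009, Ch. 2). Suppose that two laws are within total variation distance $1/2$ and their parameters differ by at least $2\delta r_n$. Then under one of them, any given estimator errs by at least $\delta r_n$ with probability at least $1/4$.

The first model is always $f_1=f_2=1$. It has $\Delta=1$ and $R=1$, and $(X,W)$ has density $\pi_0=2$. Choose a smooth $\psi$ on the real line, supported in $[-1,1]$, with $\psi(0)=\psi'(0)=1$ and $\int_{-1}^0\psi=\int_0^1\psi=0$.

For $y_0\in(0,1]$ and $h=n^{-1/7}$, put $G(t)=\tau h^3\psi\{(t-y_0)/h\}$, and take

$$f_1=1,\qquad f_2=(1+G')/\{1+G(1)\}.$$

For small fixed $\tau$ and large $n$, this model lies in $\mathcal F_c$, and $G(0)=\int_0^1G=0$. The density of $(X,W)$ is $\pi_1(x,w)=2\{1+G'(1-x-w)\}$. Both of its marginal densities equal $2(1-t)+2G(1-t)$.

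Let $\chi$ be the uniform density on $[0,y_0/2]$, and define

$$\pi_*(x,w)=\pi_1(x,w)-2G(1-x)\chi(w)-2\chi(x)G(1-w).$$

For $h<y_0/2$, the subtracted terms are supported in $\mathcal I$. Thus $\pi_*$ has the same marginals as $\pi_0$, and $\sup|\pi_*-\pi_0|=O(h^2)$. By Lemma 2, the distance between the laws of the lists under $\pi_*$ and $\pi_0$ tends to zero.

Next, $\int(\pi_1-\pi_*)^2/\pi_*\le C\tau^2h^7=C\tau^2/n$. So even the linked samples from $\pi_1$ and $\pi_*$ are within total variation distance $C\tau$. For small $\tau$ and large $n$, the laws of the lists under $\pi_0$ and $\pi_1$ are therefore within $1/2$.

The values of $f_2(y_0)$ differ by at least $\tau h^2/2$. When $y_0=1$, the second model has $1/p=2\{1+G(1)\}$, so the values of $R$ differ by $2\tau h^3$. This proves the bounds for $f_2(y)$ and $R$.

Finally, take $h=n^{-1/5}$, $f_2=1$ and $f_1(t)=1+\tau h^2\psi\{(t-x)/h\}$. For small $\tau$ and large $n$, this model lies in $\mathcal F_c$. Its chi-squared divergence from the uniform model is at most $C\tau^2/n$ per linked observation, while $f_1(x)$ changes by $\tau n^{-2/5}$. ∎

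## REFERENCES

Abramovich, F., Pensky, M. & Rozenholc, Y. (2013). Laplace deconvolution with noisy observations. *Electron. J. Statist.* **7**, 1094–128.

Bai, Z. & Hsing, T. (2005). The broken sample problem. *Prob. Theory Rel. Fields* **131**, 528–52.

Brookmeyer, R. & Gail, M. H. (1988). A method for obtaining short-term projections and lower bounds on the size of the AIDS epidemic. *J. Am. Statist. Assoc.* **83**, 301–8.

Brown, M. (1970). An M/G/∞ estimation problem. *Ann. Math. Statist.* **41**, 651–4.

DeGroot, M. H., Feder, P. I. & Goel, P. K. (1971). Matchmaking. *Ann. Math. Statist.* **42**, 578–93.

Goldenshluger, A. & Koops, D. T. (2019). Nonparametric estimation of service time characteristics in infinite-server queues with nonstationary Poisson input. *Stoch. Syst.* **9**, 183–207.

Hiabu, M., Mammen, E., Martínez-Miranda, M. D. & Nielsen, J. P. (2016). In-sample forecasting with local linear survival densities. *Biometrika* **103**, 843–59.

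Jiao, S., Wu, Y. & Xu, J. (2025). The broken sample problem revisited: Proof of a conjecture by Bai–Hsing and high-dimensional extensions. arXiv:2503.14619.

Kuang, D., Nielsen, B. & Nielsen, J. P. (2009). Chain-ladder as maximum likelihood revisited. *Ann. Actuar. Sci.* **4**, 105–21.

Lawless, J. F. (1994). Adjustments for reporting delays and the prediction of occurred but not reported events. *Can. J. Statist.* **22**, 15–31.

Lee, Y. K., Mammen, E., Nielsen, J. P. & Park, B. U. (2015). Asymptotics for in-sample density forecasting. *Ann. Statist.* **43**, 620–51.

Mammen, E., Martínez-Miranda, M. D. & Nielsen, J. P. (2015). In-sample forecasting applied to reserving and mesothelioma mortality. *Insur. Math. Econ.* **61**, 76–86.

Martínez-Miranda, M. D., Nielsen, J. P., Sperlich, S. & Verrall, R. (2013). Continuous chain ladder: Reformulating and generalizing a classical insurance problem. *Expert Syst. Appl.* **40**, 5588–603.

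Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. New York: Springer.

Woodroofe, M. (1985). Estimating a distribution function with truncated data. *Ann. Statist.* **13**, 163–77.
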